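\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A short proof of the consistency of multivariate quantiles and multivariate L-moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multivariate quantile can be defined as the gradient of a convex function that carries a reference measure onto a given distribution. If this distribution has a finite expectation, the empirical quantile converges almost surely in $L_1$, and the empirical L-moments are consistent. We prove this theorem by adding two tangent inequalities and comparing two random variables with the same law. The reference measure needs no moment and no density. The proof uses neither cyclical monotonicity, nor duality, nor McCann's uniqueness theorem, which it recovers as a special case.
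\end{abstract}

\tableofcontents

\section{Motivations and notations}

The L-moments of a real distribution \cite{hosking} are the integrals of its quantile function against the shifted Legendre polynomials. Decurninge \cite{decurninge} extended them to a distribution $\nu$ on $\R^d$ by letting a transport play the part of the quantile. His main choice is the monotone transport $T$ of a reference measure $\mu$ onto $\nu$. It is estimated by the monotone transport $T_n$ of $\mu$ onto the empirical measure $\nu_n$ of a sample.

The method rests on Theorem 6 of \cite{decurninge}, from which the consistency of the associated L-moments is deduced. Suppose that $\mu$ is carried by a convex set and vanishes on the sets of Hausdorff dimension at most $d-1$, and that $\nu$ has a finite expectation. The theorem asserts that
\begin{equation}
\int \|T_n-T\|\,d\mu\longrightarrow 0\quad\text{almost surely.}
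\label{eq:goal}
\end{equation}
Our purpose is to give a short proof of this statement. Its difficulty comes from the lack of moments: the quadratic cost may be infinite, and the convex potentials of $T$ and $T_n$ need not be integrable.

The proof in \cite{decurninge} extracts a convergent subsequence from a bounded sequence of $L_1$. This step needs a further argument, even for monotone maps, as the functions $n\mathbf{1}_{[1-1/n;1]}$ on $[0;1]$ show. The usual remedy is to work with the laws of the pairs $(u,T_n(u))$. One extracts a weak limit, shows that its support is cyclically monotone, builds a convex potential by Rockafellar's theorem, and identifies the gradient of this potential with $T$ by McCann's uniqueness theorem \cite{mccann}. Lusin's theorem then leads back from laws to maps. For convergence results of this kind, see Cuesta-Albertos, Matr\'an and Tuero-D\'iaz \cite{cuesta}, Villani \cite[Corollary 5.23]{villani}, Ghosal and Sen \cite{ghosal} and Segers \cite{segers}. Without moments, the hardest step is uniqueness. McCann obtains it from a geometric lemma of Aleksandrov and an implicit function theorem for differences of convex functions, and recent extensions still follow his method \cite{reber}.

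A second approach bounds the integral of the gap in the Fenchel--Young inequality. It starts with an argument of Ambrosio reported by Gigli \cite{gigli}, and was developed by Li and Nochetto \cite{li}, M\'erigot \cite{merigot}, Ford \cite{ford}, and Wang and Wang \cite{wang}. It is direct and gives rates. However, it requires at least second moments, together with some quantitative regularity of $\mu$ or $T$, so it does not cover (\ref{eq:goal}).

We borrow from the second approach the gluing of two transports along a coupling of their targets (see \cite{li} and especially \cite[Lemma 8]{wang}). The evaluation of the potential at a shifted point is also found there \cite[Lemma 2.4]{ford}. To avoid integrating the potentials, we compose their difference with a bounded increasing function. This is akin to the truncation used for couplings with equal marginals by Schachermayer and Teichmann \cite{teichmann} and by Beiglb\"ock and Schachermayer \cite{beiglbock}. Our contribution is to observe that an asymptotic form of this device (Lemma \ref{lem:law}), applied to the single inequality (\ref{eq:key}), replaces both the compactness argument and the uniqueness theorem. We are not aware of an earlier proof along these lines.

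The complete proof of (\ref{eq:goal}) consists of Lemma \ref{lem:law} and Theorems \ref{th:stab} and \ref{th:cons}. Section \ref{sec:ext} and the Appendix contain complements.

We write $x\cdot y$ and $\|x\|$ for the Euclidean scalar product and norm, $(b_1,\dots,b_d)$ for the canonical basis, and $a^-=\max(-a,0)$. The image of $\mu$ under $T$ is $T\#\mu$. All measures are Borel probability measures on $\R^d$. A sequence of random variables or vectors $(Z_n)$ is \emph{tight} if $\sup_n\Prob[\|Z_n\|>M]\to0$ as $M\to\infty$.

\section{Monotone transport}

\subsection{Formulation of the problem}

\begin{definition}
A Borel map $T:\R^d\to\R^d$ is a monotone transport of $\mu$ onto $\nu$ if $T\#\mu=\nu$ and there is a convex function $\varphi:\R^d\to\R\cup\{+\infty\}$, called a potential, with the following property: for $\mu$-almost every $u$, $\varphi$ is finite near $u$ and differentiable at $u$, and $\nabla\varphi(u)=T(u)$.
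\end{definition}

A potential given only on a convex set is extended by $+\infty$. We may assume that $\varphi$ is Borel, since taking its lower semicontinuous envelope changes nothing in the interior of its domain. We shall use two properties of $\varphi$, valid for $\mu$-almost every $u$:
\begin{align}
\varphi(w)&\geq\varphi(u)+T(u)\cdot(w-u) &&\text{for all } w\in\R^d, \label{eq:tangent}\\
T(u)\cdot e&=\lim_{t\downarrow0}\frac{\varphi(u+te)-\varphi(u)}{t} &&\text{for all } e\in\R^d. \label{eq:deriv}
\end{align}

\begin{remark}
If $\mu$ vanishes on the sets of Hausdorff dimension at most $d-1$, a monotone transport exists for every target \cite{mccann}. This is the only role of the hypothesis on $\mu$ in (\ref{eq:goal}). We prove convergence for any $\mu$ for which the transports exist.
\end{remark}

Besides elementary integration theory and the strong law of large numbers, we need three textbook facts from probability \cite[Sections 10.2, 11.4 and 11.7]{dudley}.
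\begin{itemize}
\item \textbf{Conditional laws.} If $T\#\mu=\nu$, there is a probability kernel $y\mapsto\mu(\,\cdot\mid T=y)$ whose average under $\nu$ is $\mu$, and which is carried by $\{T=y\}$ for $\nu$-almost every $y$.
\item \textbf{Varadarajan's theorem.} The empirical measures of independent vectors with law $\nu$ converge weakly to $\nu$, almost surely.
\item \textbf{Skorokhod's representation.} If $\nu_n\to\nu$ weakly, there are random vectors $Y_n$ and $Y$ with laws $\nu_n$ and $\nu$ such that $Y_n\to Y$ almost surely.
\end{itemize}

\subsection{Continuity with respect to the target measure}

If two real random variables have the same law and one of them is at least the other, they are equal almost surely, whether or not they are integrable. The following lemma is the asymptotic form of this fact.

\begin{lemma}
\label{lem:law}
For each $n$, let $A_n$ and $B_n$ be real random variables with the same law, and suppose that $(A_n)$ is tight. If $(A_n-B_n)^-\to0$ in probability, then $A_n-B_n\to0$ in probability.
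\end{lemma}

\begin{proof}
The variable $\Delta_n=\arctan A_n-\arctan B_n$ has mean zero, so
\[
\E|\Delta_n|=2\,\E[\Delta_n^-]\leq2\,\E\big[\min\big(\pi,(A_n-B_n)^-\big)\big]\longrightarrow0 .
\]
When $|A_n|$ and $|B_n|$ are at most $M$, we have $|A_n-B_n|\leq(1+M^2)|\Delta_n|$. Hence, for $\epsilon>0$,
\[
\Prob[|A_n-B_n|>\epsilon]\leq2\,\Prob[|A_n|>M]+\frac{1+M^2}{\epsilon}\,\E|\Delta_n| .
\]
Let $n\to\infty$, then $M\to\infty$.
\end{proof}

\begin{theorem}
\label{th:stab}
Let $T_n$ and $T$ be monotone transports of $\mu$ onto $\nu_n$ and $\nu$. If $\nu_n\to\nu$ weakly, then $T_n\to T$ in $\mu$-measure.
\end{theorem}

\begin{proof}
Take $Y_n\to Y$ from Skorokhod's representation. Given these vectors, draw $U_n$ from $\mu(\,\cdot\mid T_n=Y_n)$ and $V$ from $\mu(\,\cdot\mid T=Y)$. Then $U_n$ and $V$ both have law $\mu$, and almost surely
\[
T_n(U_n)=Y_n,\qquad T(V)=Y .
\]

We first fix the additive constants in the potentials $\varphi_n$ of $T_n$. Since $(Y_n)$ is tight, there is an $R$ such that $\Prob[\|U_n\|\leq R,\ \|Y_n\|\leq R]>0$ for all $n$. So there is a point $a_n$, with $\|a_n\|\leq R$ and $\|T_n(a_n)\|\leq R$, at which $\varphi_n$ is finite and satisfies (\ref{eq:tangent}). We impose $\varphi_n(a_n)=0$. The tangent inequalities at $a_n$ and at $U_n$ give
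\[
T_n(a_n)\cdot(U_n-a_n)\ \leq\ \varphi_n(U_n)\ \leq\ Y_n\cdot(U_n-a_n),
\]
so $(\varphi_n(U_n))$ is tight. If $\varphi$ is a potential of $T$, then $\varphi(U_n)$ is finite and its law does not depend on $n$. Therefore the variables
\[
A_n=(\varphi-\varphi_n)(U_n),\qquad B_n=(\varphi-\varphi_n)(V)
\]
have the same law and form tight sequences.

Now fix $z\in\R^d$ and add the two tangent inequalities
\begin{align*}
\varphi(U_n+z)&\geq\varphi(V)+Y\cdot(U_n+z-V),\\
\varphi_n(V)&\geq\varphi_n(U_n)+Y_n\cdot(V-U_n).
\end{align*}
This gives
\begin{equation}
Y_n\cdot z-\big[\varphi(U_n+z)-\varphi(U_n)\big]\ \leq\ A_n-B_n+(Y_n-Y)\cdot(U_n+z-V),
\label{eq:key}
\end{equation}
where the left side may be $-\infty$. The last term tends to $0$ in probability, because $Y_n\to Y$ and $(U_n+z-V)$ is tight.

For $z=0$ the left side vanishes. Thus $(A_n-B_n)^-\to0$ in probability, and Lemma \ref{lem:law} yields $A_n-B_n\to0$ in probability. The right side of (\ref{eq:key}) therefore tends to $0$ in probability \emph{for every} $z$.

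Take $z=te$ with $t>0$ and $e\in\R^d$, and divide by $t$. Since $U_n$ has law $\mu$ and $Y_n=T_n(U_n)$, we obtain for every $\epsilon>0$
\[
\mu\Big\{u:\ T_n(u)\cdot e>\frac{\varphi(u+te)-\varphi(u)}{t}+\epsilon\Big\}\longrightarrow0 .
\]
Consequently
\[
\limsup_{n\to\infty}\ \mu\big\{(T_n-T)\cdot e>2\epsilon\big\}\ \leq\ \mu\Big\{u:\ \frac{\varphi(u+te)-\varphi(u)}{t}>T(u)\cdot e+\epsilon\Big\}.
\]
By (\ref{eq:deriv}), the right side tends to $0$ as $t\downarrow0$. The choices $e=\pm b_1,\dots,\pm b_d$ complete the proof.
\end{proof}

\begin{remark}
Uniqueness was not used. If $S$ and $T$ are monotone transports of $\mu$ onto the same measure, Theorem \ref{th:stab} with $T_n=S$ gives $S=T$ $\mu$-almost everywhere. This is the uniqueness part of McCann's theorem \cite{mccann}.
\end{remark}

\section{Estimation of L-moments}

Let $X_1,X_2,\dots$ be independent with law $\nu$, and let $\nu_n=\frac1n\sum_{i=1}^n\delta_{X_i}$. Let $T$ and $T_n$ be monotone transports of $\mu$ onto $\nu$ and $\nu_n$.

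\subsection{Consistency of the empirical transport}

The case $p=1$ of the next statement is (\ref{eq:goal}), that is, Theorem 6 of \cite{decurninge}.

\begin{theorem}
\label{th:cons}
Let $1\leq p<\infty$ and suppose that $m=\int\|y\|^p\,d\nu(y)$ is finite. Then
\[
\int\|T_n-T\|^p\,d\mu\longrightarrow0\quad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
With probability one, $\nu_n\to\nu$ weakly and
\[
\int\|T_n\|^p\,d\mu=\frac1n\sum_{i=1}^n\|X_i\|^p\longrightarrow m=\int\|T\|^p\,d\mu .
\]
Fix a realization with these two properties. By Theorem \ref{th:stab}, the nonnegative functions
\[
2^p\big(\|T_n\|^p+\|T\|^p\big)-\|T_n-T\|^p
\]
converge in $\mu$-measure to $2^{p+1}\|T\|^p$. We finish with the classical argument of Riesz and Scheff\'e: Fatou's lemma, which is valid for convergence in measure, gives
\[
2^{p+1}m\leq2^{p+1}m-\limsup_{n\to\infty}\int\|T_n-T\|^p\,d\mu .\qedhere
\]
\end{proof}

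\subsection{Consistency of the empirical L-moments}

Let $Q_0$ transport the uniform measure on $[0;1]^d$ onto $\mu$. For a multi-index $\alpha=(i_1,\dots,i_d)$, let $L_\alpha(t)=\prod_kL_{i_k}(t_k)$, where $L_r$ is the shifted Legendre polynomial of degree $r-1$. These functions satisfy $|L_\alpha|\leq1$ on the cube. For a Borel set $D\subset[0;1]^d$, put
\[
\lambda_\alpha^{(D)}=\int_DT(Q_0(t))L_\alpha(t)\,dt,\qquad
\hat\lambda_\alpha^{(D)}=\int_DT_n(Q_0(t))L_\alpha(t)\,dt .
\]
The choice $D=[0;1]^d$ gives the L-moments of \cite{decurninge}, and smaller sets give the trimmed L-moments. The next statement therefore contains Theorem 7 of \cite{decurninge} and its trimmed version.

\begin{prop}
If $\nu$ has a finite expectation, then $\sup_{\alpha,D}\|\hat\lambda_\alpha^{(D)}-\lambda_\alpha^{(D)}\|\to0$ almost surely.
\end{prop}

\begin{proof}
The supremum is at most $\int\|T_n-T\|\,d\mu$, and Theorem \ref{th:cons} applies.
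\end{proof}

\section{Some extensions}
\label{sec:ext}

\subsection{Hermite L-moments}

Here $\mu$ is the standard Gaussian measure, and the Legendre polynomials are replaced by the Hermite polynomials $H_\alpha$.

\begin{prop}
If $\int\|y\|^p\,d\nu(y)<\infty$ for some $p>1$, then almost surely $\int T_nH_\alpha\,d\mu\to\int TH_\alpha\,d\mu$ for every $\alpha$.
\end{prop}

\begin{proof}
Every polynomial belongs to $L_{p/(p-1)}(\mu)$. Apply H\"older's inequality and Theorem \ref{th:cons}.
\end{proof}

\begin{remark}
Theorem 8 of \cite{decurninge} states this with $p=1$, but the Hermite L-moments may then fail to exist. For $d=1$, let $T(u)=u^{-2}e^{u^2/2}$ if $u\geq2$ and $T(u)=T(2)$ otherwise. This map is continuous, nondecreasing and $\mu$-integrable, whereas $\int uT(u)\,d\mu(u)=+\infty$.
\end{remark}

\subsection{Discrete monotone transport}

The computation of $T_n$ in \cite{decurninge} relies on a variational principle (Theorem 5 there), adapted from Aurenhammer, Hoffmann and Aronov \cite{aurenhammer} and from Gu, Luo, Sun and Yau \cite{gu}. It plays no part in the preceding proofs, but it also has a short proof.

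Let $x_1,\dots,x_n$ be distinct points of $\R^d$ and let $\Omega$ be the support of $\mu$. For $h\in\R^n$, set
\begin{gather*}
\phi_h(u)=\max_i\,(u\cdot x_i+h_i),\qquad E(h)=\int\phi_h\,d\mu-\frac1n\sum_{i=1}^nh_i,\\
W_i(h)=\{u\in\Omega:\ u\cdot x_i+h_i>u\cdot x_j+h_j\ \text{ for all } j\neq i\}.
\end{gather*}
Thus $W_i(h)$ is the part of $\Omega$ where $\nabla\phi_h$ exists and equals $x_i$.

\begin{theorem}
\label{th:discrete}
Suppose that $\mu$ is absolutely continuous with a finite expectation, and that $\Omega$ is convex. Then $\nabla\phi_h$ transports $\mu$ onto $\frac1n\sum_i\delta_{x_i}$ if and only if $h$ minimizes $E$. A minimizer exists and is unique up to the addition of a multiple of $(1,\dots,1)$. Moreover, $E$ is strictly convex on the convex set
\[
H_0=\Big\{h\in\R^n:\ \sum_ih_i=0\ \text{ and }\ W_i(h)\neq\emptyset\text{ for all } i\Big\}.
\]
\end{theorem}

\begin{proof}
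See the Appendix.
\end{proof}

\appendix
\section{Proof of Theorem \ref{th:discrete}}

There are two steps.
\begin{itemize}
\item The minimizers are described by the standard first-order argument \cite{aurenhammer,gu}.
\item Strict convexity is deduced from the connectedness of $\Omega$, without computing a Hessian. Connectedness is a familiar source of uniqueness for potentials; see \cite{staudt}.
\end{itemize}
We call an index $i$ \emph{active} for $h$ at $u$ if $\phi_h(u)=u\cdot x_i+h_i$.

\subsection{Minimizers of $E$}

The function $E$ is finite and convex, and it is unchanged when a multiple of $(1,\dots,1)$ is added to $h$. Outside finitely many hyperplanes, hence at $\mu$-almost every $u$, a single index $i$ is active for $h$. At such a point and for $k\in\R^n$, the quotient $(\phi_{h+tk}(u)-\phi_h(u))/t$ is bounded in absolute value by $\max_j|k_j|$ and tends to $k_i$ as $t\to0$. By dominated convergence, the derivative of $E$ at $h$ in the direction $k$ is
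\[
\sum_{i=1}^nk_i\Big(\mu(W_i(h))-\frac1n\Big).
\]
So $h$ minimizes $E$ if and only if $\mu(W_i(h))=1/n$ for all $i$, which is the transport property.

On the hyperplane $\sum_ih_i=0$ we have $\max_ih_i\geq\frac1n\max_i|h_i|$, and hence
\[
E(h)\geq\frac1n\max_i|h_i|-\max_i\|x_i\|\int\|u\|\,d\mu(u).
\]
A minimizer therefore exists. Every minimizer with zero sum lies in $H_0$, so uniqueness will follow from strict convexity.

\subsection{Strict convexity on $H_0$}

The set $H_0$ is convex, because $\Omega$ is convex and the inequalities defining $W_i(h)$ are linear in $(u,h)$. It remains to show that if $h,k\in H_0$ and $E(\frac{h+k}2)=\frac12(E(h)+E(k))$, then $h=k$.

The continuous nonnegative function $\frac12(\phi_h+\phi_k)-\phi_{(h+k)/2}$ has zero integral, so it vanishes on the support $\Omega$. At any $u\in\Omega$, an index $i$ that is active for $\frac{h+k}2$ is then active for both $h$ and $k$, and
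\[
\phi_h(u)-\phi_k(u)=h_i-k_i .
\]
Thus the continuous function $\phi_h-\phi_k$ takes finitely many values on the connected set $\Omega$, and it equals a constant $c$ there. At a point of $W_i(h)$ the only index active for $h$ is $i$, so $h_i-k_i=c$ for every $i$. Summing over $i$ gives $c=0$, that is, $h=k$. \qed

\end{document}
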